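# Completing Partial Timestamps in Networks: A Square-Root Law for Known Light-Tailed Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a contagion spreads over a network with independent random delays, and each node reveals its infection time independently with probability $p$. The method of Zhu, Chen and Ying fills in the missing times using a spreading tree of minimum quadratic cost. We determine how far this step can be improved for small $p$. On some bounded-degree directed networks, even the exact minimum cost tree is wrong by $\Omega(1/p)$ at a constant fraction of the nodes. No algorithm can guarantee an error below order $p^{-1/2}$. One shortest-path computation attains this order on every network, provided that the timestamp of the source is available and the delay distributions are known, continuous, and of bounded mean residual life (truncated Gaussians, for example). Without that timestamp, error $O(p^{-1/2}\log n)$ is attainable at all but $O(p^{-1}\log n)$ of the $n$ nodes. Both orders are optimal when $p^{-4}\le n\le e^{c/\sqrt p}$.

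## I. Introduction

This paper asks how accurately the missing timestamps of a contagion can be recovered from the observed ones. An epidemiologist may know the onset dates of a few patients and want those of the others. An analyst may know when a few accounts received a rumor and want the order in which it reached the rest.

The question is central to the approach of Zhu, Chen and Ying [1]. They explain partial timestamps by a *spreading tree*, which gives every infected node a parent and an infection time, and they seek the tree of minimum quadratic cost. Their tree-based ranking (TR) sorts the nodes by the times on that tree. They prove that the minimization is NP-hard and approximate it with a greedy algorithm, Earliest-Infection-First (EIF). They do not bound the error of the completed timestamps.

A natural first guess for the error is $1/p$, the typical number of hops back to an observed timestamp. On a line, averaging the delays reduces this to $p^{-1/2}$. In a general network, however, the contagion selects the fastest of possibly exponentially many routes. The route is hidden, and the delays along it are atypical. We show that the square-root law nevertheless holds on every network.

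| Method | Error for small $p$ | Networks |
|---|---|---|
| Minimum cost tree or EIF | $\Omega(1/p)$ at a constant fraction of nodes | some of degree at most 5 |
| Any algorithm | $\Omega(p^{-1/2}\log\frac1\varepsilon)$ with probability $\ge\varepsilon$ | a line |
| RI (this paper) | $O(p^{-1/2}\log\frac1\varepsilon)$ with probability $\ge1-\varepsilon$ | all |

*Table I: Error at a node for a fixed, known truncated Gaussian delay and small $\varepsilon$, with the source's timestamp revealed.*

Our contributions are the following.

1. We construct networks on which the minimum cost tree has error $\Omega(1/p)$ for every value of the cost parameter. A better solver for the NP-hard problem therefore cannot remove this error (Theorem 1).
2. We give a lower bound of order $p^{-1/2}$ for all algorithms, including its dependence on the failure probability (Theorem 2).
3. We match this bound with a near-linear-time algorithm, Resample-and-Inflate (RI). It needs known continuous delay distributions with bounded mean residual life, but no assumption on degrees or topology. The guarantee covers every node if the source's timestamp is revealed, and nodes infected late enough otherwise (Theorem 3).
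4. Under the same delay assumptions, we show that hiding the source spoils only $O(p^{-1}\log n)$ estimates, at tolerance $O(p^{-1/2}\log n)$. A construction shows that this number is optimal in the range given in the abstract (Theorems 6 and 7).

These results concern the completed timestamps. We make no claim about the rank that TR gives to the source.

### A. Related Work

Timestamps were used for source localization in [1], [2], and limits on localization from time queries on a path were proved in [3]. Reconstruction of the whole cascade has been posed as a search for a consistent tree [4], an order-respecting Steiner tree [5], or a most likely history [6]. The guarantees in that line of work concern feasibility and the optimization objective. Ghio et al. [7] study the mean squared error of infection times on random networks using belief propagation. Sridhar et al. [8] estimate a cascade on bounded-degree networks from repeated noisy tests, which is a different observation model. We know of no earlier determination of the worst-case error of timestamp completion over all networks.

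The closest earlier technique is due to Aldous [9]. He proved that on any graph with exponential delays of rate at least one, the variance of a passage time is at most its mean. Our Lemma 9 adapts his martingale argument. Sampling delays and computing shortest paths is a standard way to simulate a contagion [10]. The validation step in Section IV is an Occam's razor argument [11], and its lower bound follows the pattern of [12].

## II. The Timestamp Completion Problem

The model has three parts.

- *A network.* $G=(\mathcal V,\mathcal E)$ is a directed graph with $n\ge2$ nodes, all reachable from the source $s$. As in [1], an undirected edge is a pair of directed edges.
- *Delays.* The edges have independent delays $\omega_e\ge0$ with continuous distributions $F_e$. Let $T(A,B)$ be the least total delay of a directed path from a node or set $A$ to a node or set $B$. Node $v$ is infected at time $t_v=t_s+T(s,v)$.
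- *Partial timestamps.* Each node $u\ne s$ belongs to a set $S$ with probability $p\in(0,1)$, independently of everything else, and $\tau_u=t_u$ is observed for $u\in S$. We say that the source is *revealed* if $s$ is added to $S$, and *hidden* otherwise.

An algorithm may be randomized. It receives $G$, $p$, the distributions $F_e$ and the observed timestamps, and returns estimates $\hat t_v$. Its error at $v$ is $|\hat t_v-t_v|$.

For the upper bounds we assume that the mean residual life of each delay is at most $\kappa$:

$$\mathbb E[\omega_e-x\mid\omega_e>x]\le\kappa\quad\text{for all }x\ge0\text{ with }\mathbb P(\omega_e>x)>0.\tag{1}$$

Every log-concave density satisfies (1) with $\kappa$ equal to its mean, because its hazard rate is nondecreasing. This covers exponential delays and the truncated Gaussians of [1]. Distributions supported in $[0,\kappa]$ also satisfy (1).

For Theorems 1, 2 and 7, all edges have the same continuous distribution $F$, with mean $m$ and finite variance $\sigma^2$. In those theorems $c$ and $p_0$ are positive constants that depend only on $F$.

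### A. Quadratic cost and the sample path approach

A spreading tree [1] is a directed spanning tree with times $\tilde t_v$ that increase along its edges and agree with the observed timestamps. For a parameter $\mu>0$, its cost is

$$\sum_{(u,w)\text{ in the tree}}(\tilde t_w-\tilde t_u-\mu)^2.$$

EIF first joins the observed nodes to its tree by paths. It then attaches each remaining node at time $\mu$ after its parent.

**Theorem 1.** *For each $p\le p_0$ there are arbitrarily large networks, with in-degree plus out-degree at most 5, on which the following holds with probability at least $1-e^{-cpn}$. For every $\mu>0$, every minimum cost spreading tree and every spreading tree returned by EIF has error at least $c/p$ at $cn$ or more nodes. This holds whether the source is revealed or hidden.*

**Remark 1:** A contagion moves faster where routes compete, while the cost favors the same delay on every edge. The proof, given in the appendix, applies to any sum of identical edge costs with a unique positive minimizer. It is unchanged if equal times are allowed along edges, so that the minimum is always attained.

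### B. A limit for all algorithms

**Theorem 2.** *Let $p\le p_0$. The following bounds hold for every algorithm, even if it knows $s$ and $t_s$.*

*(i) Let $k\ge1$ be an integer, and let $v$ be the last node of a line from $s$ with at least $k\lceil1/p\rceil$ edges. Then*

$$\mathbb P\big(|\hat t_v-t_v|\ge k\sigma/\sqrt p\big)\ge56^{-k}.$$

*(ii) For every $n\ge p^{-4}$ there is a tree on $n$ nodes on which, with probability at least $1/2$, at least $\sqrt n$ nodes have error at least $\sigma\log n/(40\sqrt p)$.*

The next section shows that no network is harder than the line by more than a factor depending on the delay distribution.

## III. RI: A Resampling Algorithm

**Resample-and-Inflate (RI)**

1. Draw a fresh delay $\omega'_e\sim F_e$ for each edge, independently of everything else. Write $T'$ for passage times under these delays.
2. Multiply every fresh delay by $1+\sqrt p$.
3. Run Dijkstra's algorithm from all nodes of $S$ at once, starting node $u$ at time $\tau_u$. Return

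$$\hat t_v=\min_{u\in S}\big\{\tau_u+(1+\sqrt p)\,T'(u,v)\big\}.\tag{2}$$

**Example:** Let $p=1/4$, and let $a$ and $b$ be observed at 6:00 and 6:20. Suppose the edges $a\to u$, $u\to v$ and $b\to v$ receive fresh delays of 10, 20 and 30 minutes. These are inflated to 15, 30 and 45 minutes, so $\hat t_u$ is 6:15 and $\hat t_v$ is 6:45.

After sampling, RI takes time $O(|\mathcal E|+n\log n)$. It does not need to know $\kappa$ or which node is the source. Estimates at observed nodes may be overwritten by their timestamps at the end.

**Theorem 3.** *There are absolute constants $C,c>0$ such that the following holds for every network with independent continuous delays satisfying (1), every $p$, every node $v$ and every $x>0$.*

*(i) If the source is revealed, then*

$$\mathbb P\big(|\hat t_v-t_v|>x\kappa/\sqrt p\big)\le Ce^{-cx}.$$

*(ii) If the source is hidden, then*

$$\mathbb P\big(|\hat t_v-t_v|>x\kappa/\sqrt p\ \text{ and }\ t_v-t_s>x\kappa/p\big)\le Ce^{-cx}.$$

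With a revealed source, the mean squared error at each node is thus $O(\kappa^2/p)$. The largest error is $O(\kappa\log n/\sqrt p)$ with probability at least $1-1/n$. For a fixed delay distribution, Theorem 2 matches the tail bound, and it matches the bound on the largest error when $n\ge p^{-4}$.

**Remark 2:** The line suggests the size of the inflation. Without inflation, the error is a minimum of a centered random walk and grows with the length of the line. A factor $1+\lambda$ adds a drift that holds this minimum to order $\kappa/\lambda$, as in Kingman's bound for queues [13]. It also adds a bias of order $\lambda\kappa/p$. The two terms balance at $\lambda=\sqrt p$.

The analysis cannot simply follow the true infection path, since that path may be slow under the fresh delays. Instead we grow a second process backward from $v$. Shift and rescale time so that $t_s=0$ and $\kappa=1$, and define

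$$\varphi(u)=T'(u,v),\qquad B(r)=\{u:\varphi(u)\le r\},\qquad h(r)=\min_{u\in B(r)}t_u.$$

Thus $h(r)$ is the time at which the true contagion meets the backward ball of radius $r$. The function $h$ is nonnegative and nonincreasing, and $h(0)=t_v$. The first lemma says that it decreases at unit speed, up to Brownian-size fluctuations, until it reaches zero.

**Lemma 4.** *There are absolute constants $C,c>0$ such that, for $0<z\le\rho$, with probability at least $1-Ce^{-cz^2/\rho}$,*

$$t_v-r-z\le h(r)\le\max\{t_v-r+z,\,0\}\quad\text{for all }r\in[0,\rho].\tag{3}$$

Call $u$ a *record* if $\varphi(u)<\infty$ and $t_u=h(\varphi(u))$. By (3), a record near $v$ gives an accurate term in (2). The second lemma says that there are enough records for one to be observed.

**Lemma 5.** *For $\rho>0$, with probability at least $1-e^{-\rho/8}-e^{-p\rho/16}$, some record $u\in S\cup\{s\}$ has $\varphi(u)\le\rho$.*

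The proofs are in the appendix.

## IV. Completion with a Hidden Source

In a network of small diameter, the condition in Theorem 3(ii) may exclude every node. We handle this by trying all possible sources. Let $\eta=C_1\kappa\log n/\sqrt p$, where $C_1$ is a large absolute constant.

**Validated RI**

1. Split $S$ into $S_1$ and $S_2$ by independent fair coins, and draw one set of fresh delays.
2. For $a\in\mathcal V$ and $t\in\mathbb R$, let $f_v(a,t)$ be the value of (2), with $p/2$ in place of $p$, computed from $S_1$ and one additional timestamp $t$ at node $a$.
3. Find a pair $(a,t)$ with $|f_u(a,t)-\tau_u|\le\eta$ for all $u\in S_2$. Return $\tau_v$ for $v\in S$ and $f_v(a,t)$ otherwise. If there is no such pair, return anything.

For each $a$, Step 3 needs one shortest-path computation and an intersection of intervals. The total time is $O(n|\mathcal E|+n^2\log n)$.

**Theorem 6.** *On every network with independent continuous delays satisfying (1), with the source hidden and $\kappa$ known, the following holds with probability at least $1-2/n$. Validated RI has error at most $\eta$ at all but $1+(2/p)\log(5n^3)$ nodes.*

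Theorem 2(ii) shows that the order of $\eta$ cannot be improved for $n\ge p^{-4}$ and small $p$. The exceptional nodes are also unavoidable.

**Theorem 7.** *For every $p\le p_0$ and $n\ge p^{-4}$, there are a directed network on $n$ nodes and a distribution of the hidden source with the following property. Every algorithm, even one that knows $t_s$, has error at least $m/(2p)$ at $c\,p^{-1}\log n$ or more nodes, with probability at least $1/2$.*

For a fixed $F$ satisfying (1), we have $m/(2p)>\eta$ whenever $\log n$ is below a small constant times $p^{-1/2}$. In that range, the optimal worst-case number of exceptions is $\Theta(p^{-1}\log n)$.

## V. Conclusions and Extensions

For known delays satisfying (1) and a revealed source, the optimal worst-case error of timestamp completion has order $p^{-1/2}$. The minimum cost spreading tree can be worse by a further factor of order $p^{-1/2}$. We do not know the best constant, or whether finite variance suffices in place of (1) for an error of order $p^{-1/2}$ with constant probability.

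### A. Other Patterns of Observation

In the proof of Theorem 3, the lower bound on $\hat t_v$ holds for every set of observed nodes. The upper bound uses one node infected no later than $v$. The theorem therefore remains true if an adversary reveals additional correct timestamps, or deletes any timestamps later than $t_v$. In particular, it covers a contagion that is stopped after $v$ is infected, with RI run on the full network.

### B. Knowledge of the Delay Distribution

The quadratic cost summarizes the delays by one number, whereas RI samples from their distribution. In the worst case, no fixed number of moments is an adequate substitute.

**Theorem 8.** *For every $k$ there are $c,p_0>0$ and two continuous distributions that have the same first $k$ moments and satisfy (1) with $\kappa=2$, such that the following holds. For each $p\le p_0$ there are a network with a revealed source and a node $v$ such that any algorithm not told which distribution is in use has, under one of them, $\mathbb P(|\hat t_v-t_v|\ge c/p)\ge c$.*

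## Appendix

Throughout, $t_s=0$ and $L=\lceil1/p\rceil$. In the lower bounds we take $p_0\le1/2$, so that $(1-p)^L\ge1/8$. In the upper bounds we take $\kappa=1$, and $C,c$ denote positive absolute constants that may change from line to line.

### Proof of Theorem 1

A *diamond* consists of two directed two-edge paths with common endpoints and different middle nodes. Its mean crossing time is

$$\nu=\mathbb E\min(\omega_1+\omega_2,\omega_3+\omega_4)=2m-\delta,\qquad\delta=\tfrac12\mathbb E|\omega_1+\omega_2-\omega_3-\omega_4|>0.$$

Take a line $s=a_1\to\cdots\to a_M$. At each $a_j$ attach a directed path of $2L$ edges and a chain of $L$ diamonds in series, both directed away from $a_j$. Then $n=M(5L+1)$ and all degrees are at most 5. Only $s$ reaches every node, so it is the root of every spreading tree.

Fix $j$, and let $x_i$ and $y_i$ be the nodes $2i$ hops from $a_j$ on the path and on the chain. The difference $t_{x_i}-t_{y_i}$ is a sum of $i$ i.i.d. variables with mean $\delta$. Call $j$ *bad* if none of its $5L$ attached nodes is observed and

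$$t_{x_i}-t_{y_i}\ge\delta i/2\quad\text{for all }L/2\le i\le L.$$

By the strong law of large numbers, $j$ is bad with probability at least $8^{-5}/2$ when $p_0$ is small. These events are independent over $j$. Chernoff's bound gives at least $8^{-5}M/4$ bad indices, except with probability $e^{-cpn}$.

Let $j$ be bad. No edge leaves its attachments, and their times are unconstrained by the observations. Resetting the increment on each of their tree edges to $\mu$ gives these edges cost zero and changes nothing else. Every minimizer therefore has these increments. So does EIF, because the attached nodes lie on no path to an observed node.

Every path from $a_j$ to $x_i$ or $y_i$ has $2i$ edges, so $\tilde t_{x_i}=\tilde t_{y_i}$. For each $i\in[L/2,L]$, one of the two nodes thus has error at least $\delta L/8$. Each bad index contributes at least $L/2$ such nodes. ∎

### Proof of Theorem 2

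(i) Let $u$ be the node $kL$ hops before $v$, and give the algorithm all infection times up to $u$. With probability at least $8^{-k}$, no later node is observed. On this event, $t_v-t_u$ is independent of the observations.

Split the last $kL$ edges into $k$ blocks of length $L$. A standard normal variable exceeds 1 with probability greater than $1/7$. By the central limit theorem, for small $p_0$ each block sum is at least $Lm+\sigma\sqrt L$ with probability at least $1/7$. The same holds for being at most $Lm-\sigma\sqrt L$.

Hence $t_v$ deviates from $t_u+kLm$ by at least $k\sigma\sqrt L$ in either specified direction with probability at least $7^{-k}$. Choosing the direction opposite to the estimate proves (i).

(ii) Put $k=\lfloor(\log n)/20\rfloor$. Attach $M=\lfloor(n-1)/(kL)\rfloor$ lines of $kL$ edges to $s$, and make the remaining nodes leaves of $s$. Given the observations, the end times of the wholly unobserved lines are independent. By the argument for (i), the number of endpoints with error at least $k\sigma/\sqrt p$ stochastically dominates $\mathrm{Bin}(M,56^{-k})$.

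Since $n\ge p_0^{-4}$, we may assume $n$ is large. Then $k\ge(\log n)/40$. Also $L\le2n^{1/4}$ and $56^k\le n^{0.21}$, so the binomial mean is at least $2\sqrt n$. Chebyshev's inequality finishes the proof. ∎

### Proof of Lemma 4

Continuous independent delays are almost surely positive, and they infect new nodes one at a time.

We use the usual Markov property of the exploration. Let $\mathcal H_\theta$ be the history of a contagion up to a stopping time $\theta$, and let $A$ be the infected set at that time. Given $\mathcal H_\theta$, edges with tail outside $A$ keep their original distributions. An edge from $a\in A$ to a node outside $A$ has a residual delay distributed as $\omega_e-x$ given $\omega_e>x$, where $x=\theta-t_a$. All these variables are independent, continuous, and satisfy (1). The same holds, with directions reversed, for the backward process $B(r)$.

For sets $A,B$ with $B$ reachable from $A$, call an edge *inner* if its tail is outside $A$ and its head is outside $B$. Let $D(A,B)$ be the expected passage time from $A$ to $B$ when inner edges have distributions $F_e$ and all other edges have delay zero. It is nonincreasing in $A$, and it is zero if $A$ meets $B$ or has an edge into $B$.

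For disjoint $A,B$, an optimal path in this definition can be chosen as a function of the inner delays, with only its first node in $A$ and only its last node in $B$. Restoring its first and last delays gives

$$D(A,B)\le\mathbb E\,T(A,B)\le D(A,B)+2,\tag{4}$$

whenever the other edges have independent delays of mean at most 1.

Also, if $u\notin A$ has an in-neighbor in $A$, then

$$D(A,B)\le D(A\cup\{u\},B)+1.\tag{5}$$

For $u\in B$ both values of $D$ are zero. Otherwise, take an optimal path of the above form for $(A\cup\{u\},B)$. If it starts in $A$, its cost is unchanged for $(A,B)$. If it starts at $u$, prepend a free edge from $A$. The only added cost is the path's edge out of $u$. That delay is independent of the choice of path and has mean at most 1.

**Lemma 9.** *Let $A,B$ be disjoint, with $B$ reachable from $A$. Suppose the delays are independent, continuous and satisfy (1) with $\kappa=1$, and the inner edges have distributions $F_e$. Then for $z>0$,*

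$$\mathbb P\big(|T(A,B)-D(A,B)|>z\big)\le C\exp\Big(-\frac{cz^2}{D(A,B)+z}\Big).$$

*Proof.* Start the contagion from $A$ at time zero. Write $A(t)$ for its infected set, $T=T(A,B)$, and $d(t)=D(A(t),B)$. The function $d$ is nonincreasing, has jumps of size at most 1 by (5), and reaches zero before $T$. By the Markov property and (4), every stopping time $\theta\le T$ satisfies

$$d(\theta)\le\mathbb E[T-\theta\mid\mathcal H_\theta]\le d(\theta)+2.\tag{6}$$

Let $q=\lceil d(0)\rceil$. For $0\le j\le q$, let $\theta_j$ be the first time that $d\le q-j$, and put $\theta_{q+1}=T$. Then $q-j-1\le d(\theta_j)\le q-j$ for $j\le q$, and $d(\theta_{q+1})=0$.

For a stopping time $\theta\in[\theta_j,\theta_{j+1}]$, apply (6) at $\theta$ and at $\theta_{j+1}$ to get

$$\mathbb E[\theta_{j+1}-\theta\mid\mathcal H_\theta]\le(q-j+2)-(q-j-2)=4.$$

Markov's inequality, applied successively at the times $\min(\theta_j+8i,\theta_{j+1})$, gives

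$$\mathbb P(\theta_{j+1}-\theta_j>8i\mid\mathcal H_{\theta_j})\le2^{-i}.$$

By (6), the martingale $N_j=\mathbb E[T\mid\mathcal H_{\theta_j}]$ satisfies $|N_{j+1}-N_j|\le\theta_{j+1}-\theta_j+4$. Its increments thus have conditional mean zero and uniformly exponential conditional tails. Their conditional moment generating functions are at most $e^{C\lambda^2}$ for $|\lambda|\le c$. There are $q+1$ increments, so Chernoff's method gives

$$\mathbb P(|T-\mathbb ET|>z)\le2\exp\big(-cz^2/(q+1+z)\big).$$

Together with (4), this proves the lemma for $z\ge4$. For $z<4$ it holds by increasing $C$. ∎

**Lemma 10.** *For $r\ge0$ and $\Delta,z>0$, with probability at least $1-C\exp(-cz^2/(\Delta+z))$,*

$$h(r)-\Delta-z\le h(r+\Delta)\le\max\{h(r)-\Delta+z,\,0\}.\tag{7}$$

*Proof.* By increasing $C$ we may assume $z\ge3$. Put $w=(z-1)/2$. Condition on the backward process up to time $r$, and write $B=B(r)$. If $s\in B$, then $h(r)=h(r+\Delta)=0$ and we are done. Assume $s\notin B$.

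For $y\ge0$, let $\theta$ be the first time at which the infected set $A$ of the *true* contagion satisfies $D(A,B)\le y$. Write $d=D(A,B)$. Then $A$ is disjoint from $B$ and $d\le y$. By (5), $d>y-1$ unless $\theta=0$.

Condition also on the true contagion up to $\theta$. This reveals nothing more about $\omega'$. Two passage times from $A$ to $B$ now satisfy the hypotheses of Lemma 9:

- $h(r)-\theta$ is the passage time under $\omega$, with residual delays on the edges leaving $A$.
- $\min_{a\in A}\varphi(a)-r$ is the passage time under $\omega'$, with residual delays on the edges entering $B$.

In both cases the inner edges have their original distributions, so both passage times concentrate around the same number $d$. Except with probability $C\exp(-cw^2/(y+w))$,

$$|h(r)-\theta-d|\le w,\qquad\Big|\min_{a\in A}\varphi(a)-r-d\Big|\le w.\tag{8}$$

For the lower bound in (7), take $y=\Delta+w+1$. If $\theta>0$, then (8) shows that $A$ misses $B(r+\Delta)$, so $h(r+\Delta)\ge\theta$. This also holds if $\theta=0$. Hence

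$$h(r+\Delta)\ge\theta\ge h(r)-d-w\ge h(r)-\Delta-z.$$

The upper bound follows from monotonicity if $w>\Delta$. Otherwise take $y=\Delta-w$. Now (8) shows that $A$ meets $B(r+\Delta)$, so $h(r+\Delta)\le\theta$. Either $\theta=0$, or

$$\theta\le h(r)-d+w\le h(r)-\Delta+z.$$

For both choices, $w\ge z/3$ and $y+w\le\Delta+z$, which gives the stated probability. ∎

We finish the proof of Lemma 4 by dyadic chaining. We may assume $z^2\ge\rho$. Choose $J$ with $z/4<\rho2^{-J}\le z/2$. For $0\le j\le J$, put

$$\Delta_j=\rho2^{-j},\qquad z_j=2^{-j/4}z/16.$$

Then $z_j\le\Delta_j$ and $\sum_jz_j\le z/2$. Apply Lemma 10 with tolerance $z_j$ to each of the $2^j$ dyadic subintervals of $[0,\rho]$ of length $\Delta_j$. The total failure probability is at most

$$\sum_{j=0}^J C\,2^j\exp(-c\,2^{j/2}z^2/\rho)\le Ce^{-cz^2/\rho}.$$

Suppose there is no failure. If $r\le\rho$ is a multiple of $\Delta_J$, then $[0,r]$ is a union of consecutive dyadic intervals of distinct lengths. Apply (7) along them, starting from $h(0)=t_v$ and recalling that $h$ stays zero once it is zero. This gives (3) with $z/2$ in place of $z$. Since $h$ is monotone and $\Delta_J\le z/2$, (3) follows for all $r\in[0,\rho]$. ∎

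### Proof of Lemma 5

List the records in increasing order of $\varphi$ as $u_0=v,u_1,\ldots,u_K=s$. For $i<K$, the node $u_{i+1}$ has the smallest $\varphi$ among all nodes infected before $u_i$.

Condition on $\omega$. Let $e_i=(a,u_i)$ be the edge through which $u_i$ was infected. Since $t_a<t_{u_i}$,

$$\varphi(u_{i+1})\le\varphi(a)\le\varphi(u_i)+\omega'_{e_i}.$$

When the backward process reaches $u_i$, it has not examined any edge entering $u_i$. Given its history, $\omega'_{e_i}$ therefore has distribution $F_{e_i}$.

By (1) and Markov's inequality, $\mathbb P(\omega_e>y+2)\le\frac12\mathbb P(\omega_e>y)$. Thus $\mathbb P(\omega_e>y)\le2^{1-y/2}$, and integration gives $\mathbb Ee^{\omega_e/4}\le e^2$. Successive conditioning yields

$$\mathbb E\exp\big(\varphi(u_{\min(k,K)})/4\big)\le e^{2k}.$$

With $k=\lfloor\rho/16\rfloor$, it follows that $\varphi(u_{\min(k,K)})\le\rho$ except with probability $e^{-\rho/8}$.

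If $K\le k$, take $u=s$. Otherwise $u_0,\ldots,u_k$ are distinct nodes other than $s$, determined independently of $S$. They are all unobserved with probability $(1-p)^{k+1}\le e^{-p\rho/16}$. ∎

### Proof of Theorem 3

Let $x\ge1$. For $i\ge0$ put $\rho_i=2^ix/p$ and $z_i=\sqrt p\,\rho_i/2$, so that $z_i^2/\rho_i=2^ix/4$. Except with probability $Ce^{-cx}$, the conclusion of Lemma 4 holds for every pair $(\rho_i,z_i)$, and that of Lemma 5 holds for $\rho_0$. Assume this event.

*Lower bound.* Every node $u$ with $\varphi(u)<\infty$ has $t_u\ge h(\varphi(u))$. If $\varphi(u)\le\rho_0$, then (3) gives

$$t_u+(1+\sqrt p)\varphi(u)\ge t_v-z_0.$$

If $\rho_{i-1}<\varphi(u)\le\rho_i$, it gives

$$t_u+(1+\sqrt p)\varphi(u)\ge t_v-z_i+\sqrt p\,\rho_{i-1}=t_v.$$

Hence $\hat t_v\ge t_v-x/(2\sqrt p)$.

*Upper bound.* Let $u$ be the record from Lemma 5. For $r<\varphi(u)$ we have $h(r)>t_u\ge0$, so (3) gives $t_u<t_v-r+z_0$. Letting $r$ increase to $\varphi(u)$ yields $t_u+\varphi(u)\le t_v+z_0$. This is also true when $\varphi(u)=0$, since then $u=v$. If $u$ is observed, it follows that

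$$\hat t_v\le t_v+z_0+\sqrt p\,\rho_0=t_v+\frac{3x}{2\sqrt p}.$$

The only other possibility is that $u=s$ and the source is hidden. Then (3) gives $0=h(\varphi(s))\ge t_v-\rho_0-z_0$, so $t_v\le3x/(2p)$.

Replacing $x$ by $2x/3$, and increasing $C$ to cover small $x$, proves both parts. ∎

### Proof of Theorem 6

Apply Theorem 3(i) with $p/2$ and take a union bound over nodes. For large $C_1$, with probability at least $1-1/n$ we have $|f_v(s,t_s)-t_v|\le\eta$ for all $v$. On this event Step 3 finds a pair.

Now condition on $\omega,\omega'$ and $S_1$, and define

$$W(a,t)=\{v\notin S_1\cup\{s\}:|f_v(a,t)-t_v|>\eta\}.$$

The function $f_v(a,t)$ is nondecreasing in $t$, so the values of $t$ with error at most $\eta$ at $v$ form an interval. For each $a$, the endpoints of these $n$ intervals split the line into at most $4n+1$ pieces on which $W(a,t)$ is constant. There are thus at most $5n^2$ distinct sets $W(a,t)$.

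Each node outside $S_1\cup\{s\}$ belongs to $S_2$ independently with conditional probability at least $p/2$. A given set of more than $(2/p)\log(5n^3)$ such nodes misses $S_2$ with probability at most $1/(5n^3)$. With probability at least $1-1/n$, all sets $W(a,t)$ of this size meet $S_2$, and the corresponding pairs are rejected. Counting $s$ as one further exception completes the proof. ∎

### Proof of Theorem 7

Let $d=\lfloor\log_2n\rfloor-1$. The network has a candidate source $s_b$ for each $b\in\{0,1\}^d$, directed paths $P_1,\ldots,P_d$ of $L$ nodes each, and a directed path $Q$ of $3L$ nodes ending at a node $o$. The remaining edges are as follows.

- Each $s_b$ has an edge to the first node of $Q$.
- Node $s_b$ has an edge to the first node of $P_j$ exactly when $b_j=1$.
- Node $o$ has an edge to every candidate and to the first node of every $P_j$.

For small $p_0$ and $n\ge p^{-4}$, this uses at most $n$ nodes. Add leaves to $o$ to reach exactly $n$. Every candidate reaches all nodes. Choose $b$ uniformly and let $s_b$ be the source.

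*An auxiliary process.* Add a node $s^*$ with the same out-neighbors as $s_b$, and start the contagion from $s^*$. Observe each original node, including $s_b$, with probability $p$. Deleting $s_b$ and renaming $s^*$ as $s_b$ produces a copy of the original process.

The deletion changes the time of another node only if $s_b$ infects the first node of some $P_j$. There are $2^{d-1}$ symmetric routes from $o$ through a candidate to $P_j$, so this has probability at most $d2^{1-d}$. Except with probability $p+d2^{1-d}$, the two processes therefore have the same observations and the same times on all $P_j$. It suffices to analyze the auxiliary process.

Generate a delay $\xi_j$ from $s^*$ to $P_j$ for every $j$, to be used only if $b_j=1$. Then $b_j$ affects only the infection times on $P_j$.

*Counting errors.* Call $P_j$ *fast* if $\xi_j$ plus its internal delays is at most $3Lm/2$. For small $p_0$, the law of large numbers shows that each path is fast with probability at least $1/2$, and that $t_o\ge5Lm/2$ with probability at least $0.9$. On the latter event, all times on a fast path are at most $3Lm/2$ if $b_j=1$, and at least $5Lm/2$ if $b_j=0$.

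Set $\hat b_j=1$ if at least half of the algorithm's estimates on $P_j$ are at most $2Lm$, and $\hat b_j=0$ otherwise. When $t_o\ge5Lm/2$, a fast path with $\hat b_j\ne b_j$ has at least $L/2$ nodes with error at least $Lm/2$.

Condition on all delays, the set of observed nodes, the algorithm's randomness, and the bits of the paths that contain an observed node. The output is now determined, while the other bits are independent and uniform. Consequently, the number of paths that are unobserved, fast and wrongly guessed is binomial with $d$ trials and success probability at least $\frac18\cdot\frac12\cdot\frac12$. For small $p_0$, $d$ is large, and this number is at least $d/64$ with probability at least $0.9$.

Altogether, with probability at least $0.8-p-d2^{1-d}\ge1/2$, at least $dL/128$ nodes have error at least $m/(2p)$. ∎

### Proof of Theorem 8

Let $F_0$ be exponential with mean 1. With independent delays from $F_0$, define

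$$\psi(x)=\mathbb E\min(x+\omega_2,\omega_3+\omega_4).$$

Then $\psi'(x)=(2x+3)e^{-x}/4$, so $\psi$ is not a polynomial on $[0,1]$. Let $g$ be $\psi$ minus its $L^2[0,1]$ projection onto polynomials of degree at most $k$, extended by zero outside $[0,1]$. It is bounded and nonzero.

Let $F_1$ have density $e^{-x}+\varepsilon g(x)$. For small $\varepsilon>0$, this density lies between $\frac34e^{-x}$ and $\frac54e^{-x}$, so (1) holds with $\kappa=2$. By orthogonality, it integrates to 1 and has the same first $k$ moments as $F_0$. The mean crossing times of a diamond under the two distributions satisfy

$$\nu_1-\nu_0=4\varepsilon\int g\psi+O(\varepsilon^2)=4\varepsilon\int g^2+O(\varepsilon^2)>0$$

for a small fixed $\varepsilon$.

Let the network be a chain of $L$ diamonds from $s$ to $v$. With probability at least $8^{-3}$, only $s$ is observed. On this event, the estimate is independent of the delays and has the same distribution under $F_0$ and $F_1$. For some $i\in\{0,1\}$, it is at distance at least $L(\nu_1-\nu_0)/2$ from $L\nu_i$ with probability at least $1/2$.

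Under $F_i$ and for small $p_0$, the time $t_v$ is within $L(\nu_1-\nu_0)/4$ of $L\nu_i$ with probability at least $1/2$. The error is therefore at least $L(\nu_1-\nu_0)/4$ with probability at least $8^{-3}/4$. ∎
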